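\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\tilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\x}{_{\mathsf x}}
\newcommand{\y}{_{\mathsf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
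\DeclareMathOperator*{\argmin}{argmin}

\title{Trading Forward for Adjoint Products in Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\epsilon$-Nash equilibrium of a zero-sum game with a bounded payoff matrix $A$ can be found with $\tO(\epsilon^{-2/3})$ matrix-vector products, and this total is optimal. We ask what is possible when products with $A$ and products with $A^\top$ are counted separately. We show that with $p$ products of the first kind and $q$ of the second, the best accuracy of a randomized algorithm is
\[
\tilde\Theta\Big(\frac1{p\sqrt q}+\frac1{q\sqrt p}+\frac1{p^2}+\frac1{q^2}\Big).
\]
In particular, $\tO(\epsilon^{-1/2})$ products on one side suffice if $\tO(\epsilon^{-1})$ are allowed on the other, and no polynomial number on the other side lowers the exponent $1/2$. For hard-margin support vector machines the answer is the same without the last term. Deterministic algorithms admit no trade-off: they need $\Omega(\epsilon^{-2/3})$ products of each kind.
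\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we study how many products with a matrix $A\in\R^{m\times n}$, and how many with its transpose, it takes to approximately solve the game
\begin{equation}\label{eq:game}
\min_{x\in\cX}\max_{y\in\Delta^m}\ y^\top Ax .
\end{equation}
Here $\Delta^m$ is the probability simplex. In an \emph{$\ell_1$-$\ell_1$ game} (a zero-sum game), $\cX=\Delta^n$ and the entries of $A$ lie in $[-1,1]$. In an \emph{$\ell_2$-$\ell_1$ game} (a hard-margin support vector machine), $\cX$ is the Euclidean unit ball $\B^n$ and the rows of $A$ lie in $\B^n$.

For two decades the best bound for both problems was $\tO(\epsilon^{-1})$ matrix-vector queries \cite{Nem04,Nes05}.\footnote{The notation $\tO$, $\tilde\Omega$, $\tilde\Theta$ suppresses factors polylogarithmic in the dimensions, the query budgets and $1/\epsilon$.} Karmarkar, O'Carroll and Sidford \cite{KOS25} broke this bound by learning a model of $A$ while solving the game, and later reached $\tO(\epsilon^{-2/3})$ \cite{KOS26}. The exponent $2/3$ is optimal for deterministic algorithms \cite{KS} and for randomized ones \cite{WF26}.

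These results count calls to an oracle that returns $Ax$ and $A^\top y$ together. The two halves of this answer serve different players and need not be equally easy to obtain. In a classification problem, for example, $Ax$ evaluates a classifier on the whole data set, while $A^\top y$ may be no more than a lookup of one data point. An asymmetry already appears within \cite{KOS25}, where the faster algorithm for $\ell_2$-$\ell_1$ games rests on a ``one-sided projection judge'' whose model updates are formed from products with $A$ alone. This suggests the following question:
\begin{center}
\emph{Do both players need $\epsilon^{-2/3}$ products, or can one of them do most of the work?}
\end{center}
We determine the entire trade-off up to logarithmic factors. Work can be shifted from one player to the other, but only by a randomized algorithm, and a player on the simplex always needs about $\epsilon^{-1/2}$ products.

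\subsection{Our results}

As usual, $z=(x,y)\in\cX\times\Delta^m$ is an \emph{$\epsilon$-solution} if
\[
\gap(z):=\max_{y'\in\Delta^m}y'^\top Ax-\min_{x'\in\cX}y^\top Ax'\le\epsilon .
\]

\begin{definition}[$(p,q)$-algorithm]
A \emph{forward query} returns $Ax$ for a chosen $x\in\R^n$. An \emph{adjoint query} returns $A^\top y$ for a chosen $y\in\R^m$. A \emph{$(p,q)$-algorithm} makes at most $p$ forward and $q$ adjoint queries, adaptively and in any order. Other computation is free. The algorithm \emph{has accuracy $\epsilon$} if on every game it returns an $\epsilon$-solution with probability at least $2/3$.
\end{definition}

Below, $p,q\ge1$ are arbitrary integers and $c>0$ is an absolute constant.

\paragraph{$\ell_1$-$\ell_1$ games.} Our main result is the following.

\begin{theorem}\label{thm:11}
Let $\mathsf R_{11}=\frac1{p\sqrt q}+\frac1{q\sqrt p}+\frac1{p^2}+\frac1{q^2}$. There is a randomized $(\tO(p),\tO(q))$-algorithm with accuracy $\mathsf R_{11}$ for $\ell_1$-$\ell_1$ games. For some $m,n\le\mathrm{poly}(p,q)$, no randomized $(p,q)$-algorithm has accuracy $c\,\mathsf R_{11}/\log^{3/2}(2pq)$.
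\end{theorem}

\paragraph{$\ell_2$-$\ell_1$ games.} Here the trade-off is asymmetric, and the number of adjoint queries can be made polylogarithmic.

\begin{theorem}\label{thm:21}
Let $\mathsf R_{21}=\frac1{p\sqrt q}+\frac1{q\sqrt p}+\frac1{p^2}$. There is a randomized $(\tO(p),\tO(q))$-algorithm with accuracy $\mathsf R_{21}$ for $\ell_2$-$\ell_1$ games. For some $m,n\le\mathrm{poly}(p,q)$, no randomized $(p,q)$-algorithm has accuracy $c\,\mathsf R_{21}/\log(2pq)$.
\end{theorem}

When $p\le q$, all but $\tO(p)$ of the adjoint queries in both theorems ask for a single row of $A$. Thus $\tO(\epsilon^{-1/2})$ full products and $\tO(\epsilon^{-1})$ rows suffice for either game.

\paragraph{Deterministic algorithms.} Randomness does not improve the exponent of the total number of queries \cite{WF26}. It is nevertheless necessary for any trade-off.

\begin{theorem}\label{thm:det}
For both kinds of games and some $m,n\le\mathrm{poly}(p,q)$, no deterministic $(p,q)$-algorithm has accuracy $\frac15(\min\{p,q\}+2)^{-3/2}$.
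\end{theorem}

For instance, suppose an adjoint query costs $1$ and a forward query costs $\lambda\ge1$. The optimal cost of an $\epsilon$-solution is then $\tilde\Theta((\lambda/\epsilon)^{2/3}+\lambda\epsilon^{-1/2})$ with randomness. Without randomness it is $\tilde\Theta(\lambda\epsilon^{-2/3})$, where the upper bound is that of \cite{KOS26}. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Method & Games & Forward & Adjoint & Range\\
\midrule
\cite{Nem04,Nes05} & both & $\epsilon^{-1}$ & $\epsilon^{-1}$ &\\
\cite{KOS25} & $\ell_1$-$\ell_1$ & $\epsilon^{-8/9}$ & $\epsilon^{-8/9}$ &\\
\cite{KOS25} & $\ell_2$-$\ell_1$ & $\epsilon^{-7/9}$ & $\epsilon^{-7/9}$ &\\
\cite{KOS26} & both & $\epsilon^{-2/3}$ & $\epsilon^{-2/3}$ &\\
\midrule
This paper & both & $p$ & $(p\epsilon)^{-2}$ & $\epsilon^{-1/2}\le p\le\epsilon^{-2/3}$\\
This paper & $\ell_1$-$\ell_1$ & $(q\epsilon)^{-2}$ & $q$ & $\epsilon^{-1/2}\le q\le\epsilon^{-2/3}$\\
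This paper & $\ell_2$-$\ell_1$ & $(q\epsilon)^{-2}$ & $q$ & $1\le q\le\epsilon^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{Queries for an $\epsilon$-solution, ignoring logarithmic factors. The last three rows form the optimal frontier.}\label{tab}
\end{table}

\subsection{Additional related work}

\paragraph{Restricted access to the transpose.} The closest earlier work is that of Kornowski and Shamir \cite{KS}. Besides the two-sided oracle, they study an oracle that returns one forward product and one row, and show that deterministic algorithms need $\tilde\Omega(\epsilon^{-2})$ calls to it. That model restricts the form of adjoint queries, whereas ours limits their number. For linear systems, Derezi\'nski, Epperly and Meyer \cite{DEM26} determine the complexity both with full access to the transpose and with none. We know of no earlier work that budgets the two kinds of queries separately for the games \eqref{eq:game}.

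\paragraph{Sampling and sketching.} Sublinear and variance-reduced methods for games \cite{GK95,CHW12,CJST19} sample both rows and columns, so they make many queries of each kind. Carmon, Jambulapati, Jin and Sidford \cite{CJJS24} maintain $Ax$ with a linear sketch and use rejection sampling to keep their iterates independent of it. Jin, Karmarkar, Sidford and Wang \cite{JKSW25} show that samples can be reused across subproblems that are solved accurately and then perturbed. Our main algorithm uses both ideas. Its outer loop combines the movement-based step sizes of \cite{KOS25} with a variant of the prox multi-point method of \cite{KOS26}.

\paragraph{Lower bounds.} Theorem~\ref{thm:det} adapts the telescoping construction of \cite{KS}, which also underlies \cite{Tsu26}. Our randomized lower bounds use the fact that the unqueried part of a Gaussian matrix remains Gaussian, as do \cite{SER18,BHSW20,WF26}. Applied to our model, the bound of \cite{WF26} gives only $\tilde\Omega(\max\{p,q\}^{-3/2})$.

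\subsection{Directions for future work}

We have not optimized logarithmic factors, and we make no claim about running time. It would also be interesting to find the trade-off for the $\ell_2$-$\ell_2$ composite games of \cite{KOS25} under Schatten norm bounds.

\subsection{Overview of approach}

We describe the harder direction, in which forward queries are scarce. A proximal point method with step size $\eta$ reaches accuracy $\tO(1/(\eta T))$ in $T$ steps, and a typical step moves by $\delta\approx1/T$ in divergence. Our goal is to implement all $T$ steps with $\tO(T)$ forward and $\tO(T+\eta^2)$ adjoint queries whenever $\eta\lesssim T$.

\paragraph{One step from sampled rows.} After eliminating $y$, a step minimizes a regularized softmax of $\eta Ax$. We give an estimator of its gradient that uses two sampled rows and no normalizing constant. With variance reduction, it solves the step to high accuracy from $\tO(1)$ full products and $\tO(\eta^2)$ rows.

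\paragraph{Sampling without forward queries.} The rows must be drawn from a distribution that depends on $Ax$, which we cannot afford to compute at each inner iterate. A sketch made of $\tO(T)$ forward queries predicts $Ax$ to within $O(\delta)$ throughout a step. If $\eta\delta\lesssim1$, this narrows each draw to a short list of rows, which we read. The draw is then exact, so the iterates do not depend on the sketch and it can serve all $T$ steps. The condition $\eta\delta\lesssim1$ is the source of the term $1/p^2$.

\paragraph{Sharing rows between steps.} Fresh samples in each step would cost $T\eta^2$ rows. Instead, all steps draw their samples from the same exponential clocks. The number of distinct rows is then governed by $\sum_i\max_t[y_t]_i$. We keep this sum polylogarithmic by regularizing toward all earlier iterates. Randomly rounding the result of each step keeps the outer iterates independent of the clocks.

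\paragraph{Lower bounds.} For the mixed terms, we show that progress toward a null vector of a Gaussian matrix is limited by the scarcer kind of query, even when the other budget is proportional to the dimension. For the term $1/p^2$, we hide a chain of $p+1$ groups of constraints among many noise rows. Each forward query uncovers one group. A signal of strength $p^{-1/2}$ is too weak for sketches to uncover the others.

\paragraph{Paper organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:warm} treats $\ell_2$-$\ell_1$ games with few adjoint queries. Sections~\ref{sec:outer} and~\ref{sec:inner} give the outer loop and the subproblem solver of the main algorithm. Section~\ref{sec:impl} implements them and completes the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setups.} Let $\cZ=\cX\times\Delta^m$ and $d=m+n$, and write $z=(z\x,z\y)$. The norm $\|\cdot\|$ on $\cX$ is $\ell_1$ for the simplex and $\ell_2$ for the ball, so every row $A_i$ has dual norm $\|A_i\|_*\le1$. Let $g(z)=(A^\top z\y,-Az\x)$. If $\bar w$ is the average of points $w_t$ with weights $\eta_t>0$, bilinearity gives
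\begin{equation}\label{eq:gap}
\gap(\bar w)=\max_{u\in\cZ}\frac{\sum_t\eta_t\ip{g(w_t)}{w_t-u}}{\sum_t\eta_t}.
\end{equation}
The gap is $1$-Lipschitz in the $\ell_1$-norm. The \emph{center} $z_0$ of $\cZ$ is uniform on simplex blocks and zero on a ball block.

\paragraph{Divergences.} On a simplex block, let $V_z(u)=\KL(u\|z)$ and $H(z,u)=\sum_i(\sqrt{z_i}-\sqrt{u_i})^2$. On a ball block, let both equal $\frac12\|z-u\|_2^2$. On $\cZ$, add the two blocks. Then $\sqrt H$ is a metric, $H(\cdot,u)$ is convex, and $V_x(x')\ge\frac12\|x-x'\|^2$. Moreover,
\begin{equation}\label{eq:HV}
H(z,u)\le V_z(u)\le4L\,H(z,u),
\end{equation}
where the second inequality assumes that $L\ge3$ and that the simplex coordinates of $z$ are at least $e^{-L}$. To check this, consider one term $a\log(a/b)-a+b$. It is at least $(\sqrt a-\sqrt b)^2$ because $\log\sqrt{b/a}\le\sqrt{b/a}-1$. If $a\le4b$, it is at most $(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$. Otherwise it is at most $aL\le4L(\sqrt a-\sqrt b)^2$.

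\paragraph{Proximal steps.} Let $F(u)=F\x(u\x)+F\y(u\y)$ be a convex combination of functions $V_z(u)$ whose centers $z$ have positive simplex coordinates. We write $w(F,\eta)$ for the saddle point over $\cZ$ of $\eta y^\top Ax+F\x(x)-F\y(y)$. Its optimality condition says that $w=w(F,\eta)$ satisfies, for all $u\in\cZ$,
\begin{equation}\label{eq:prox}
\eta\ip{g(w)}{w-u}\le\ip{\nabla F(w)}{u-w}=F(u)-F(w)-V_w(u).
\end{equation}

\paragraph{Envelopes.} For finitely many points $v_k$, let $\env\{v_k\}=\sum_i\max_k[v_k]_i$, where $i$ ranges over simplex coordinates. Since $a\le2b+2(\sqrt a-\sqrt b)^2$, any two families with the same index set satisfy
\begin{equation}\label{eq:env}
\env\{v_k\}\le2\,\env\{v_k'\}+2\sum_kH(v_k,v_k').
\end{equation}

\section{Warmup: $\ell_2$-$\ell_1$ games with few adjoint queries}\label{sec:warm}

In this case one Gaussian sketch preconditions every proximal step, in the spirit of the iterative Hessian sketch \cite{PW16}. We use two published facts.
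\begin{itemize}
\item If $G$ is a standard Gaussian $k\times n$ matrix and $\mathcal T\subset\R^n$ is bounded, then $\E\sup_{w\in\mathcal T}\big|\|Gw\|_2-\sqrt k\|w\|_2\big|=O(\E\sup_{w\in\mathcal T}|\ip\xi w|)$, where $\xi\sim N(0,I_n)$ \cite{LMPV17}.
\item Suppose the Bregman divergences of convex functions $Q,\varrho$ satisfy $\frac13D_\varrho\le D_Q\le3D_\varrho$. Then the iteration $y_{j+1}=\argmin_y\ip{\nabla Q(y_j)}y+3D_\varrho(y,y_j)$ satisfies $Q(y_j)-Q(y)\le O((8/9)^j)D_\varrho(y,y_0)$ for all feasible $y$ and $j\ge1$ \cite[Theorem 3.1]{LFN18}.
\end{itemize}

\begin{proposition}\label{prop:warm}
For $q\le p$, there is a randomized $(\tO(p),\tO(q))$-algorithm with accuracy $1/(q\sqrt p)$ for $\ell_2$-$\ell_1$ games.
\end{proposition}

\begin{proof}
Let $\eta=\sqrt p$. With $k=O(p\log(2m))$ forward queries, compute $S=GA^\top/\sqrt k$. Apply the first fact to the convex hull of the vectors $\pm A_i$. With probability $0.9$,
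\begin{equation}\label{eq:dev}
\big|\|Sv\|_2-\|A^\top v\|_2\big|\le\|v\|_1/\eta\qquad\text{for all }v\in\R^m.
\end{equation}

Consider a step $w=w(V_z,\eta)$. Eliminating $x$ shows that $w\y$ minimizes $Q=\min_{1\le\lambda\le1+\eta}Q_\lambda$, where
\[
Q_\lambda(y)=\frac{\|z\x-\eta A^\top y\|_2^2}{2\lambda}+\frac{\lambda-1}2+\KL(y\|z\y).
\]
Let $\varrho(y)=\frac{\eta^2}{2\lambda}\|Sy\|_2^2+\KL(y\|z\y)$. By \eqref{eq:dev} and Pinsker's inequality, $D_{Q_\lambda}$ and $D_\varrho$ are within a factor $3$ of each other. A gradient of $Q_\lambda$ costs one query of each kind. Starting from the uniform distribution, the second fact therefore minimizes $Q_\lambda$ to any inverse-polynomial accuracy with $\tO(1)$ queries. The function $\lambda\mapsto\min_yQ_\lambda(y)$ is convex and $O(\eta^2)$-Lipschitz. Hence, for any inverse-polynomial $\zeta$, ternary search finds $\hat y$ with $Q(\hat y)\le\min Q+\zeta$ using $\tO(1)$ queries. By strong convexity, $\|\hat y-w\y\|_1\le\sqrt{2\zeta}$.

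Let $x^+$ be the projection of $z\x-\eta A^\top\hat y$ onto $\B^n$, and let $y^+_i\propto[z\y]_i\exp(\eta[Ax^+]_i)$. Then $\|x^+-w\x\|_2\le\eta\sqrt{2\zeta}$ and $|\log(y^+_i/[w\y]_i)|\le2\eta^2\sqrt{2\zeta}$. So $z^+=(x^+,y^+)$ satisfies $V_{z^+}(u)\le V_w(u)+O(\eta^2\sqrt\zeta)$ for all $u$.

Take $T=\lceil2q(1+\log m)\rceil$ steps $z\mapsto z^+$ from $z_0$ and return their average. Summing \eqref{eq:prox} and using \eqref{eq:gap} bounds its gap by $(1+\log m)/(\eta T)+O(\eta^2\sqrt\zeta)$. This is at most $1/(q\sqrt p)$ for small enough $\zeta$.
\end{proof}

\section{A proximal point method with a small envelope}\label{sec:outer}

Sections~\ref{sec:outer}--\ref{sec:impl} apply to both kinds of games. Fix $\bar\eta\ge1$ and $\delta>0$ with $\bar\eta\delta\le c_0$, where $c_0$ is a sufficiently small absolute constant. Set
\[
\epsilon=\delta/\bar\eta,\qquad\nu=(\epsilon/d)^{10},\qquad L=\log(2/\nu),\qquad T=\lceil4L^2/\delta\rceil .
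\]

\subsection{Randomized rounding}

Rounding to a randomly shifted grid makes an accurate answer independent of the way it was computed, a device that goes back to \cite{SZ99}. For $w\in\cZ$, define $\rnd(w)$ as follows. Draw a fresh uniform \emph{shift} $\sigma\in[0,1]^d$. Replace each $w_i$ by the point of $\nu(\sigma_i+\mathbb Z)$ in $[w_i+\nu,w_i+2\nu)$. Then divide each simplex block by its sum, and project a ball block onto $\B^n$.

\begin{lemma}\label{lem:round}
Let $z=\rnd(w)$.
\begin{enumerate}
\item[(a)] If $w'$ is rounded with the same shift, then $\Pr[\rnd(w')\ne z]\le\|w-w'\|_1/\nu$.
\item[(b)] The simplex coordinates of $z$ are at least $e^{-L}$. Also $\|z-w\|_1\le4d\nu$, and $V_z(u)\le V_w(u)+4d\nu$ for all $u\in\cZ$.
\item[(c)] If the centers of $F$ have simplex coordinates at least $e^{-L}$, then $F$, $F\x$ and $F\y$ each change by at most $\epsilon^2$ between $w$ and $z$.
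\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a union bound over coordinates. For (b), a simplex block of dimension $k$ gains mass at most $2k\nu$ before it is normalized, so $z_i\ge(w_i+\nu)/(1+2k\nu)$. A ball block moves by at most $2\sqrt n\nu$ in the $\ell_2$-norm. For (c), use $|a\log a-b\log b|\le2\sqrt{|a-b|}$ on $[0,1]$ to bound the change by $O(d\sqrt\nu+dL\nu)$.
\end{proof}

\subsection{The outer loop}

Given $z_0,\dots,z_{t-1}$, define
\[
F_t(u)=\sum_{s=0}^{t-1}\omega_{ts}V_{z_s}(u),\qquad\omega_{t0}=\frac1t,\qquad\omega_{ts}=\frac1{(t-s)(t-s+1)}\quad(s\ge1).
\]
These weights satisfy $\sum_s\omega_{ts}=1$ and $\omega_{ts}\ge\frac1{2(t-s)^2}$, and $\sum_t\omega_{ts}\le1$ for every $s\ge1$.

The outer loop calls a subroutine $\Step(F,\eta,x^\circ)$, whose last argument is a warm start. In this section we analyze the \emph{ideal run}, in which $\Step$ returns $\rnd(w(F,\eta))$. Its only randomness is the shifts.

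\begin{algorithm}[Outer loop]\label{alg:outer}
Start from the center $z_0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $z\gets\rnd(\argmin_{\cZ}F_t)$ and $\eta\gets\delta$.
\item Set $z\gets\Step(F_t,\eta,z\x)$.
\item If $F_t(z)<2\delta$ and $\eta<\bar\eta$, set $\eta\gets\min\{(1+1/L)\eta,\bar\eta\}$ and return to line 2.
\item Set $z_t\gets z$ and $\eta_t\gets\eta$.
\end{enumerate}
Output the average of $z_1,\dots,z_T$ with weights $\eta_1,\dots,\eta_T$.
\end{algorithm}

The algorithm makes at most $K:=TL^2=O(L^4/\delta)$ calls to $\Step$.

\begin{lemma}[Correctness]\label{lem:correct}
The ideal run outputs an $\epsilon$-solution, and $\sum_tF_t(z_t)\le2L^2$.
\end{lemma}

\begin{proof}
Let $w_t=w(F_t,\eta_t)$. Sum \eqref{eq:prox} over $t$, using Lemma~\ref{lem:round}(b) and the bounds on the weights. For every $u$,
\[
\sum_t\eta_t\ip{g(w_t)}{w_t-u}+\sum_tF_t(w_t)\le(1+\log T)V_{z_0}(u)+4Td\nu\le L^2 .
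\]
When $u$ is an exact solution, the first sum is nonnegative. Hence $\sum_tF_t(w_t)\le L^2$, and Lemma~\ref{lem:round}(c) gives the second claim.

If $\eta_t<\bar\eta$, then $F_t(w_t)\ge\delta$. This happens at most $L^2/\delta$ times, so $\sum_t\eta_t\ge3L^2/\epsilon$. By \eqref{eq:gap}, the weighted average of the $w_t$ has gap at most $\epsilon/3$. Replacing each $w_t$ by $z_t$ adds at most $4d\nu$.
\end{proof}

For a call $\Step(F,\eta,x^\circ)$, write $(x^\star,y^\star)=w(F,\eta)$ and
\[
\Phi(x)=\max_{y\in\Delta^m}\{\eta y^\top Ax-F\y(y)\},\qquad\cE(x)=(\Phi+F\x)(x)-(\Phi+F\x)(x^\star).
\]
Then $\Phi(x)=\log\sum_ic_ie^{\eta[Ax]_i}$ for known $c_i>0$, and the maximizer is $y(x)_i\propto c_ie^{\eta[Ax]_i}$. The function $\Phi$ is $\eta^2$-smooth in $\|\cdot\|$, with gradient $\eta A^\top y(x)$. Its Bregman divergence from $x^\star$ to $x$ is $\KL(y^\star\|y(x))$. The optimality of $x^\star$ and \eqref{eq:HV} therefore give
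\begin{equation}\label{eq:growth}
\cE(x)\ge H(x,x^\star)+H(y(x),y^\star).
\end{equation}

\begin{lemma}[Warm starts]\label{lem:warm}
Every call in the ideal run has $\cE(x^\circ)\le8\delta$.
\end{lemma}

\begin{proof}
We have $x^\circ=\rnd(w)\x$, where $w$ is either the minimizer of $F=F_t$ or the exact solution of the preceding call. Rounding changes $\cE$ by at most $\delta$, so it suffices to show $\cE(w\x)\le7\delta$. By weak duality,
\[
\cE(w\x)\le\max_{u\in\cZ}\{\eta\ip{g(w)}{w-u}+F(w)-F(u)\}.
\]
In the first case $\eta=\delta$, and the right side is at most $2\delta$.

In the second case $w=w(F,\eta/(1+\theta))$ with $0<\theta\le1/L$, and $F(w)\le2\delta+\epsilon^2$. By \eqref{eq:prox}, the expression in braces is at most $\theta\ip{\nabla F(w)}{u-w}-V_w(u)$. We claim that for every center $z_s$,
\[
\theta\ip{\nabla V_{z_s}(w)}{u-w}-V_w(u)\le3V_{z_s}(w).
\]
Averaging this over $s$ gives $\cE(w\x)\le3F(w)\le7\delta$.

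On a ball block the left side of the claim is at most $\theta^2V_{z_s}(w)$. On a simplex block, let $\xi_i=\log(w_i/[z_s]_i)\le L$. Maximizing over $u\ge0$ coordinatewise bounds the left side by $\sum_iw_i(e^{\theta\xi_i}-1-\theta\xi_i)$, while $V_{z_s}(w)=\sum_iw_i(e^{-\xi_i}-1+\xi_i)$. For $\xi\le0$ we have $e^{\theta\xi}-1-\theta\xi\le\xi^2/2\le e^{-\xi}-1+\xi$. For $0\le\xi\le L$ we have $e^{\theta\xi}-1-\theta\xi\le\min\{\xi,1\}^2\le3(e^{-\xi}-1+\xi)$.
\end{proof}

\begin{lemma}[Envelope bound]\label{lem:env}
In the ideal run, the exact solutions of all calls have envelope $O(L^4)$. So do the warm starts.
\end{lemma}

\begin{proof}
We first show that real numbers $a_0,\dots,a_T$ with mean $\bar a$ satisfy
\begin{equation}\label{eq:max}
\max_t(a_t-\bar a)^2\le\lceil\log_2(T+1)\rceil\sum_{s<s'}\frac{(a_s-a_{s'})^2}{(s-s')^2}.
\end{equation}
Grow the interval $\{t\}$ to $\{0,\dots,T\}$ in $\lceil\log_2(T+1)\rceil$ steps, at most doubling its length each time. Consider a step from $I$ to $I'=I\sqcup D$. By Jensen's inequality, the squared change in the average of $a$ is at most
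\[
\frac{|D|^2}{|I'|^2}\cdot\frac1{|I||D|}\sum_{s\in I,\,s'\in D}(a_s-a_{s'})^2\le\sum_{s\in I,\,s'\in D}\frac{(a_s-a_{s'})^2}{(s-s')^2}.
\]
No pair occurs in two steps, so Cauchy--Schwarz gives \eqref{eq:max}.

Apply \eqref{eq:max} to $a_t=\sqrt{[z_t]_i}$ and sum over simplex coordinates $i$. The squared means sum to at most $2$. By Lemma~\ref{lem:correct},
\[
\sum_{s<t}\frac{H(z_s,z_t)}{(t-s)^2}\le2\sum_tF_t(z_t)\le4L^2 .
\]
Hence $\env\{z_t\}=O(L^3)$.

A call in iteration $t$ returns either $z_t$ or a point $z$ with $H(z,z_{t-1})\le2F_t(z)<4\delta$. So its exact solution is within $O(\delta)$ in $H$ of some $z_s$. By Lemma~\ref{lem:warm} and \eqref{eq:growth}, its warm start is within $8\delta$ of $x^\star$. Since $K\delta=O(L^4)$, both claims follow from \eqref{eq:env}.
\end{proof}

\section{A subproblem solver that samples rows}\label{sec:inner}

We implement $\Step$ with a mirror version of proximal SVRG \cite{JZ13,XZ14}. Estimating $y(x)-y(\bar x)$ by importance sampling would require the normalizing constant of $y(x)$. The following estimator avoids it.

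\begin{lemma}[Two-row estimator]\label{lem:est}
Draw $i\sim y(x)$ and $k\sim y(\bar x)$ independently, and let
\[
\Gamma(x,\bar x,i,k)=\eta\tanh\Big(\frac\eta2\ip{A_i-A_k}{x-\bar x}\Big)(A_i-A_k).
\]
Then $\E\Gamma=\nabla\Phi(x)-\nabla\Phi(\bar x)$ and $\E\|\Gamma\|_*^2\le8\eta^2H(y(x),y(\bar x))$.
\end{lemma}

\begin{proof}
Let $P_{ik}=y(x)_i\,y(\bar x)_k$. The hyperbolic tangent equals $(P_{ik}-P_{ki})/(P_{ik}+P_{ki})$, and $\Gamma$ is symmetric in $i$ and $k$. Thus
\[
\E\Gamma=\frac\eta2\sum_{i,k}(P_{ik}-P_{ki})(A_i-A_k)=\eta A^\top(y(x)-y(\bar x)).
\]
Let $\beta=\sum_i\sqrt{y(x)_iy(\bar x)_i}$, so that $H(y(x),y(\bar x))=2-2\beta$. The mean square of the hyperbolic tangent is
\[
\frac12\sum_{i,k}\frac{(P_{ik}-P_{ki})^2}{P_{ik}+P_{ki}}\le\sum_{i,k}\big(\sqrt{P_{ik}}-\sqrt{P_{ki}}\big)^2=2-2\beta^2\le2(2-2\beta).
\]
Finally, $\|A_i-A_k\|_*\le2$.
\end{proof}

A \emph{clock} is a vector $\tau$ of independent mean-one exponential variables. For a fixed distribution $y$, the index $\win(y,\tau)=\argmin_i\tau_i/y_i$ has law $y$, and $\min_i\tau_i/y_i$ is a mean-one exponential variable. Sharing clocks is a standard way to couple samples from nearby distributions (see, e.g., \cite{BNS13}).

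Set $h=1/(640\bar\eta^2)$, $J=\lceil5/h\rceil$ and $R=\lceil4L\rceil$. For $1\le r\le R$ and $0\le j<J$, draw independent clocks $\tau^{r,j},\bar\tau^{r,j}\in\R^m$. They are drawn once and \emph{shared by all calls}.

\begin{algorithm}[$\Step(F,\eta,x^\circ)$]\label{alg:inner}
Let $\cX'=\{x\in\cX:H(x,x^\circ)\le8\delta\}$ and $\bar x=x^\circ$. For each epoch $r=1,\dots,R$:
\begin{enumerate}
\item Compute $y(\bar x)$ and $\nabla\Phi(\bar x)$ with one query of each kind. Set $x_0=\bar x$.
\item For $j=0,\dots,J-1$, let $i=\win(y(x_j),\tau^{r,j})$ and $k=\win(y(\bar x),\bar\tau^{r,j})$, and set
\[
x_{j+1}=\argmin_{x\in\cX'}\big\{h\ip{\nabla\Phi(\bar x)+\Gamma(x_j,\bar x,i,k)}x+hF\x(x)+V_{x_j}(x)\big\}.
\]
\item Replace $\bar x$ by a uniformly random one of $x_1,\dots,x_J$.
\end{enumerate}
Return $\rnd(\bar x,y(\bar x))$, using one more forward query.
\end{algorithm}

Section~\ref{sec:impl} explains how to find the index $i$.

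\begin{lemma}\label{lem:inner}
Fix the input of a call in the ideal run, and run Algorithm~\ref{alg:inner} with randomness independent of that input. In each epoch, $\sum_{j=0}^{J-1}\E\cE(x_j)=O(JL\delta)$ and $\E\cE(\bar x)=O(L\delta)$. With probability at least $1-\nu$, the output equals $w(F,\eta)$ rounded with the same shift.
\end{lemma}

\begin{proof}
Let $\Psi(x)=\cE(x)+V_x(x^\star)$. By Lemma~\ref{lem:warm}, \eqref{eq:growth} and \eqref{eq:HV}, we have $x^\star\in\cX'$ and $\Psi(x^\circ)\le40L\delta$.

Consider an inner step from $x$ to $x^+$ with gradient estimate $\hat g$, and let $e=\nabla\Phi(x)-\hat g$. The optimality of $x^+$ gives
\[
h\big[\ip{\hat g}{x^+-x^\star}+F\x(x^+)-F\x(x^\star)\big]\le V_x(x^\star)-(1+h)V_{x^+}(x^\star)-V_x(x^+).
\]
Smoothness and convexity give $\Phi(x^+)-\Phi(x^\star)\le\ip{\nabla\Phi(x)}{x^+-x^\star}+\frac{\eta^2}2\|x^+-x\|^2$. Combine these with $h\ip e{x^+-x}\le h^2\|e\|_*^2+\frac14\|x^+-x\|^2$ and $\E e=0$ to obtain
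\[
\E\Psi(x^+)\le\frac{V_x(x^\star)-\E V_{x^+}(x^\star)}h+h\,\E\|e\|_*^2 .
\]
By Lemma~\ref{lem:est} and \eqref{eq:growth},
\[
h\,\E\|e\|_*^2\le4h\,\E\|\Gamma\|_*^2\le64h\eta^2\big(\cE(x)+\cE(\bar x)\big)\le\tfrac1{10}\big(\cE(x)+\cE(\bar x)\big).
\]
Summing over an epoch, conditionally on its starting point, yields
\[
\frac9{10}\sum_{j=1}^J\E\Psi(x_j)\le\frac{V_{x_0}(x^\star)}h+\frac{J+1}{10}\cE(x_0)\le\frac J5\Psi(x_0).
\]
Each epoch therefore divides $\E\Psi(\bar x)$ by at least $4$, and the first two claims follow. By \eqref{eq:growth}, the final pair $(\bar x,y(\bar x))$ has expected $\ell_1$-distance $O(2^{-R}\sqrt{dL})\le\nu^2$ from $w(F,\eta)$. Lemma~\ref{lem:round}(a) gives the last claim.
\end{proof}

\section{Algorithms with few forward queries}\label{sec:impl}

\subsection{Finding the winning rows}

Call $i$ a \emph{contender} for $(y,\tau)$ if $\tau_i/y_i\le e^4\min_k\tau_k/y_k$. Suppose we know a vector $s$ with $\|s-\eta Ax\|_\infty\le1$. List the indices whose score $\log c_i+s_i-\log\tau_i$ is within $2$ of the largest score. This list contains $\win(y(x),\tau)$, and all its members are contenders for $(y(x),\tau)$. We read their rows and so find the exact winner. Rows are stored, so each distinct row costs one adjoint query over the whole run.

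\begin{lemma}\label{lem:clock}
If distributions $y^1,\dots,y^K\in\Delta^m$ are independent of a clock $\tau$, the expected number of indices that are contenders for some $(y^k,\tau)$ is at most $1+e^4\log(Km)\,\E\,\env\{y^k\}$.
\end{lemma}

\begin{proof}
Except with probability $1/m$, we have $\min_i\tau_i/y_i^k\le\log(Km)$ for all $k$. In that case every contender satisfies $\tau_i\le e^4\log(Km)\max_ky_i^k$. Now use $\Pr[\tau_i\le a]\le a$.
\end{proof}

The next lemma supplies the vector $s$. Recall that $Ax^\circ$ is queried at the start of each call.

\begin{lemma}[One sketch for all calls]\label{lem:sketch}
There is a random sketch with the following properties. For each call of the ideal run and each $x\in\cX'$ chosen independently of the sketch, it estimates $A(x-x^\circ)$ within $O(\delta)$ in the $\ell_\infty$-norm, except with probability $m\nu$. Over the whole ideal run it makes $\tO(1/\delta)$ forward queries in expectation.
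\end{lemma}

\begin{proof}
Let $k=\lceil L/\delta\rceil$ and $v=x-x^\circ$.

If $\cX=\B^n$, query $A\xi_1,\dots,A\xi_k$ for independent standard Gaussian vectors $\xi_l$, and use the estimate $\frac1k\sum_l\ip{\xi_l}vA\xi_l$. It is unbiased. Since $\|v\|_2\le4\sqrt\delta$, each coordinate of each summand has subexponential norm $O(\sqrt\delta)$. By Bernstein's inequality, each coordinate has error $O(\delta)$ except with probability $2e^{-L}=\nu$.

If $\cX=\Delta^n$, draw $k$ further clocks $\tau^1,\dots,\tau^k\in\R^n$, again shared by all calls. In each call, read the columns $j_l=\win(x^\circ,\tau^l)$ that are not already stored. By Lemmas~\ref{lem:env} and~\ref{lem:clock}, the expected number of distinct columns is $O(kL^5)$.

Let $v'$ equal $v$ on the coordinates with $x_j\le4x_j^\circ$, and zero elsewhere. Factoring $v_j$ as a difference of squares gives
\[
\|v-v'\|_1\le3H(x,x^\circ)\le24\delta,\qquad|v'_j|\le3x_j^\circ,\qquad\sum_j\frac{(v_j')^2}{x_j^\circ}\le9H(x,x^\circ)\le72\delta .
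\]
Use the estimate $\frac1k\sum_l(v'_{j_l}/x^\circ_{j_l})Ae_{j_l}$. Its mean is $Av'$, which is within $24\delta$ of $Av$. In each coordinate the summands are independent, bounded by $3$, and have variance at most $72\delta$. Bernstein's inequality again gives error $O(\delta)$ except with probability $\nu$.
\end{proof}

Since $\eta\delta\le c_0$, a small enough $c_0$ turns this estimate into a vector $s$ with $\|s-\eta Ax\|_\infty\le1$.

\subsection{Putting it all together}

\begin{proposition}\label{prop:main}
If $\bar\eta\ge1$ and $\bar\eta\delta\le c_0$, then both kinds of games have a randomized $(\tO(1/\delta),\tO(1/\delta+\bar\eta^2))$-algorithm with accuracy $\delta/\bar\eta$. All but $\tO(1/\delta)$ of its adjoint queries ask for single rows.
\end{proposition}

\begin{proof}
The algorithm is Algorithm~\ref{alg:outer}, with $\Step$ given by Algorithm~\ref{alg:inner} and winners found through the sketch. It has three independent sources of randomness: (i) the shifts, (ii) the row clocks and the indices chosen at the ends of epochs, and (iii) the sketch.

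We analyze it through a \emph{reference process}. First generate the ideal run from (i). Then, on the input of each of its calls, run Algorithm~\ref{alg:inner} with exact winners, using (ii) and that call's shift. The results are not fed back into the ideal run.

\emph{Correctness.} The input of a call depends only on earlier shifts, so Lemma~\ref{lem:inner} applies to each call separately. Except with probability $K\nu$, every call returns the same point as in the ideal run. The reference process has at most $KRJ$ inner iterates, and they are independent of (iii). Except with probability $KRJm\nu$, the sketch is accurate at all of them. These two probabilities sum to less than $0.01$. Outside these events, induction over calls and inner steps shows that the actual algorithm coincides with the reference process. Lemma~\ref{lem:correct} then applies.

\emph{Complexity.} We count queries in the reference process. Full products account for $O(KR)=\tO(1/\delta)$ queries of each kind, and the sketch for $\tO(1/\delta)$ forward queries in expectation.

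To count rows, fix $r$ and $j$. Let $x^{(k)}$ be the iterate $x_j$ in epoch $r$ of the $k$-th call, and let $\cE_k$ be that call's function $\cE$. The family $\{y(x^{(k)})\}_k$ depends only on the shifts, on earlier clocks and on indices from earlier epochs. It is therefore independent of $\tau^{r,j}$. By \eqref{eq:env}, \eqref{eq:growth} and Lemma~\ref{lem:env},
\[
\E\,\env\{y(x^{(k)})\}_k\le O(L^4)+2\sum_k\E\cE_k(x^{(k)}).
\]
By Lemma~\ref{lem:inner}, the sum of the right side over $j$ is $O(JL^4+KJL\delta)=O(JL^5)$. Lemma~\ref{lem:clock} now bounds the expected number of rows read for all the clocks $\tau^{r,j}$ by $O(RJL^6)=\tO(\bar\eta^2)$. The same argument applies to the clocks $\bar\tau^{r,j}$ and the points $\bar x$.

Finally, stop the algorithm if either count exceeds $100$ times its bound. By Markov's inequality, this adds at most $0.02$ to the failure probability.
\end{proof}

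\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:11} and~\ref{thm:21}]
If $p\le q$, apply Proposition~\ref{prop:main} with $\delta=c_0/p$ and $\bar\eta=\min\{p,\sqrt q\}$. If $p>q$, use Proposition~\ref{prop:warm} for $\ell_2$-$\ell_1$ games. For $\ell_1$-$\ell_1$ games, exchange the players by passing to $-A^\top$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Call $x$ a \emph{separator} for $A$ if every entry of $Ax$ is negative. Say that $A$ has \emph{margin} $\gamma$ if $Ax\le-\gamma\mathbf 1$ for some $x\in\B^n$. A random matrix is \emph{$(p,q,\gamma)$-hard} if two conditions hold:
\begin{itemize}
\item with probability at least $0.8$, its rows lie in $\B^n$ and it has margin $\gamma$;
\item every deterministic $(p,q)$-algorithm outputs a separator with probability at most $0.2$.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Suppose there is a $(p,q,\gamma)$-hard $m\times n$ matrix. Then no randomized $(p,q)$-algorithm has accuracy $\gamma/2$ for $m\times n$ $\ell_2$-$\ell_1$ games, or accuracy $c\gamma/\sqrt{\log(2mn)}$ for $m\times2n$ $\ell_1$-$\ell_1$ games.
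\end{lemma}

\begin{proof}
A $\gamma/2$-solution of the $\ell_2$-$\ell_1$ game contains a separator. For the other case, draw a Haar orthogonal matrix $O$, and let $A'=\beta[AO,-AO]$ with $\beta=2c\sqrt{n/\log(2mn)}$. If the rows of $A$ lie in $\B^n$, then the entries of $A'$ lie in $[-1,1]$ with probability $0.99$. The value of $A'$ is at most $-\beta\gamma/\sqrt n$, so a solution of the stated accuracy gives the separator $O(x^+-x^-)$. A query to $A'$ costs one query of the same kind to $A$. In both cases we find a separator with probability greater than $0.2$, and fixing our randomness contradicts hardness.
\end{proof}

\subsection{The terms $1/(q\sqrt p)$ and $1/(p\sqrt q)$}

Here $G$ is an $N\times N$ standard Gaussian matrix, and $C\ge1$ is an absolute constant that is large enough for the next two lemmas.

\begin{lemma}\label{lem:gauss}
Let $q\le p\le N/20$. The output $x$ of any deterministic $(p,q)$-algorithm run on $G$ satisfies $x_1^2\le\frac{Cq}N\|Gx\|_2^2$ with probability at least $0.9$.
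\end{lemma}

\begin{proof}
Treat the output as one more forward query. We construct a short vector $y$ such that $e_1+G^\top y$ is orthogonal to every forward query.

\emph{Exposing $G$.} We maintain \emph{live} subspaces $\cC$ of the domain and $\cR$ of the range, of equal dimension $k$. Given the history, the block $X=P_\cR GP_\cC$ is a standard Gaussian map from $\cC$ to $\cR$, and $G-X$ is known. Initially $\cC=\cR=\R^N$. There are two kinds of steps.
\begin{itemize}
\item A \emph{forward step} takes a unit vector $u\in\cC$ and exposes $Xu=\chi v$ and $X^\top v=\chi u+\xi$. Here $v$ is uniform on the sphere of $\cR$, and $\xi$ is standard Gaussian on $\cC\cap u^\perp$.
\item An \emph{adjoint step} takes a unit vector $v\in\cR$ and exposes $X^\top v=\chi u$ and $Xu=\chi v+\xi$. Here $u$ is uniform on the sphere of $\cC$, and $\xi$ is standard Gaussian on $\cR\cap v^\perp$.
\end{itemize}
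In both cases $\chi^2$ is chi-squared with $k$ degrees of freedom, and the three new variables are independent. We then remove $u$ from $\cC$ and $v$ from $\cR$, which preserves the invariant.

A query is answered by one step along its projection onto the live subspace, or by no step if that projection is zero. We also insert at most $q+1$ \emph{forced} forward steps, specified below. There are at most $5p$ steps in total, so $k\ge N/2$ throughout.

\emph{The certificate.} We maintain a vector $y$ and a linear map $M:\cR\to\R^N$ such that
\[
b:=e_1+G^\top y\in\cC\qquad\text{and}\qquad G^\top Mv'=X^\top v'\quad\text{for all }v'\in\cR .
\]
Initially $y=0$ and $M=I$. Each step replaces $y$ by $y-\ip buMv/\chi$. After a forward step, $b$ becomes $b-\ip bu(u+\xi/\chi)$, and we restrict $M$ to the new $\cR$. After an adjoint step, $b$ becomes $b-\ip buu$, and we replace $M$ by $v'\mapsto Mv'-\ip\xi{v'}Mv/\chi$ on the new $\cR$. Both invariants are preserved. The forced steps take $u=b/\|b\|_2$. They occur at the start and after each adjoint step, unless $b=0$.

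Let $\Pi=\|b\|_2^2\|M\|_F^2$, and recall that $\E\chi^{-2}=1/(k-2)$. A forward step does not increase $\|M\|_F$, and multiplies $\|b\|_2^2$ by at most $(k-1)/(k-2)$ in conditional expectation. An adjoint step does the same with the two factors exchanged. Hence $(k-1)\Pi$ is a nonnegative supermartingale, and $\E\Pi\le3N$ at every stopping time.

By symmetry, $y$ is a martingale. The conditional second moment of its increment is
\begin{equation}\label{eq:incr}
\frac{\ip bu^2\|M\|_F^2}{k(k-2)}\quad\text{in a forward step},\qquad\frac{\|b\|_2^2\|Mv\|_2^2}{k(k-2)}\quad\text{in an adjoint step}.
\end{equation}
Both are at most $\Pi/(k(k-2))$. So the adjoint and forced steps contribute $O(q/N)$ to $\E\|y\|_2^2$.

\emph{The remaining forward steps.} Consider an unforced forward step. Let $X_0,M_0,b_0,y_0$ be the values just before the latest forced step. Condition only on the history at that time and on the vectors $X_0u'$ for the directions $u'$ used since. This determines everything the algorithm has seen, and hence its next direction $u$. It also determines $\cC$, $\cR$, $M$, and the vector $w$ with $y=y_0+M_0w$ given by the updates.

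Under this conditioning $X_0P_\cC$ is still standard Gaussian. The forced step ensured $P_\cC b_0=0$, so
\[
b=P_\cC(b_0+X_0^\top w)=(X_0P_\cC)^\top w
\]
is isotropic in $\cC$. Thus $\ip bu^2$ has the same conditional mean as $\|b\|_2^2/k$. By \eqref{eq:incr}, each such step contributes $O(1/N^2)$, and all of them together contribute $O(1/N)$.

We conclude that $\E\|y\|_2^2=O(q/N)$ at the end. At that point $x\perp\cC$, so $x_1=-\ip y{Gx}$. Cauchy--Schwarz and Markov's inequality finish the proof.
\end{proof}

\begin{lemma}\label{lem:exists}
Let $N\ge20$, and let $1\le D\le N/2$ be an integer. With probability at least $0.9$, there is $x^\star$ with $x_1^\star=1$, $\|x^\star\|_2^2\le CD$ and $\|Gx^\star\|_\infty^2\le C\log(N)/D$.
\end{lemma}

\begin{proof}
Take only forward steps, first along $e_1$ and then always along the latest $\xi$. This is the classical bidiagonalization of $G$. In the resulting orthonormal bases, $G$ is upper bidiagonal with independent entries $\alpha_j\sim\chi_{N-j+1}$ on the diagonal and $\beta_j\sim\chi_{N-j}$ above it.

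Set $s_1=1$ and $s_{j+1}=-s_j\alpha_j/\beta_j$. Then $\E s_{j+1}^2=\frac{N-j+1}{N-j-2}\E s_j^2$, so $\E s_j^2=O(1)$ for $j\le D$. Let $x^\star$ have coordinates $s_j\max\{0,1-(j-1)/D\}$ in the basis of the domain. The nonzero coordinates of $Gx^\star$ in the basis of the range are $\alpha_js_j/D$ for $j\le D$. Hence $\E\|x^\star\|_2^2=O(D)$ and $\E\|Gx^\star\|_2^2=O(N/D)$.

The vector $x^\star$ is unchanged when $G$ is multiplied on the left by an orthogonal matrix, so the direction of $Gx^\star$ is uniform. The claim follows from Markov's inequality and the usual bound on the coordinates of a random unit vector.
\end{proof}

\begin{proposition}\label{prop:mixed}
Let $a\le b$ be positive integers, and let $\gamma=c/(a\sqrt b\log(2b))$. In dimensions $O(b\log(2b))$, there is a $(b,a,\gamma)$-hard matrix, and no randomized $(a,b)$-algorithm has accuracy $\gamma$ for $\ell_2$-$\ell_1$ games.
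\end{proposition}

\begin{proof}
Let $\rho=(Ca)^{-1/2}$ and $D=\lceil4C^2a\log N\rceil$, where $N=O(b\log(2b))$ is large enough that $N\ge\max\{20b,2D\}$. With probability at least $0.8$, all rows and columns of $G$ have norm at most $2\sqrt N$, and Lemma~\ref{lem:exists} gives $x^\star$ with $\|Gx^\star\|_\infty\le\rho/2$. By Lemma~\ref{lem:gauss}, a vector $x$ computed from $b$ products with $G$ and $a$ products with $G^\top$ satisfies, with probability at least $0.9$,
\begin{equation}\label{eq:stuck}
\|Gx\|_2\ge\rho\sqrt N|x_1|.
\end{equation}

For the first claim, let $A$ have the $2N$ rows $(\pm G_i-\rho e_1)/(3\sqrt N)$. The vector $x^\star$ certifies margin $\rho/(6\sqrt{CDN})\ge\gamma$. A separator has $\|Gx\|_\infty<\rho x_1$, which contradicts \eqref{eq:stuck}.

For the second claim, let $B=\sqrt{CDN}\ge\|x^\star\|_1$ and $\kappa=1/(4B\sqrt N)$. Define $A\in\R^{2N\times(N+1)}$ by requiring that, for $y=(y^+,y^-)\in\Delta^{2N}$,
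\[
A^\top y=\kappa\big(Gx,\ \rho\sqrt N(x_1-1)\big),\qquad\text{where }x=B(y^+-y^-).
\]
Its rows have norm at most $1$. An adjoint query to $A$ costs one product with $G$, and a forward query costs one product with $G^\top$. The vector $x^\star$ shows that $\min_y\|A^\top y\|_2\le\kappa\rho\sqrt N/2$. By \eqref{eq:stuck}, the algorithm's $y$ has $\|A^\top y\|_2\ge\kappa\rho\sqrt{N/2}$. The gap is at least the difference, which exceeds $\rho/(20B)\ge\gamma$. So with probability at least $0.7$ the game is valid and the algorithm fails.
\end{proof}

\subsection{The term $1/p^2$}

\begin{proposition}\label{prop:floor}
There is a $(p,q,c/p^2)$-hard matrix with $m,n\le\mathrm{poly}(p,q)$.
\end{proposition}

\begin{proof}
We may assume that $p$ exceeds a large constant. Let
\[
T=p+1,\quad n=(Tq)^6,\quad M=n^{16},\quad\pi=M^{-3/4},\quad\theta=(8T)^{-1/2},\quad\alpha=\frac\theta{2T}.
\]
Draw independent $u_0,\dots,u_T\sim N(0,I_n)$, and let $\mu_t=\theta(u_{t-1}-u_t)$. Give each $i\in[M]$ an independent \emph{label}, equal to each $t\in[T]$ with probability $\pi$ and to $0$ otherwise. Let $v_t\in\{0,1\}^M$ indicate label $t$. Let $S=\sum_{t=1}^Tv_t\mu_t^\top$, and let $W$ be an independent standard Gaussian $M\times n$ matrix. Before normalization, $A$ has the rows
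\[
S_i+W_i-\alpha u_0\quad(i\in[M])\qquad\text{and}\qquad\pm\sqrt n\,e_j-\alpha u_0\quad(j\in[n]).
\]
We give $u_0$ to the algorithm. Below, ``with high probability'' means with probability tending to $1$ as $T\to\infty$, uniformly in $q$.

\emph{The margin.} With high probability all rows have norm $O(\sqrt n)$. Let $U=[u_0,\dots,u_T]$, and let $x^\star$ be the unit vector along $U(U^\top U)^{-1}\mathbf 1$. All $\ip{u_t}{x^\star}$ are equal, so $Sx^\star=0$. Their common value is at least $\sigma_{\min}(U)/\sqrt{T+1}$, which is $\Omega(\sqrt{n/T})$ with high probability.

The vector $x^\star$ is uniform on the sphere and independent of $W$. With high probability, $\|Wx^\star\|_\infty$ and $\sqrt n\|x^\star\|_\infty$ are therefore $O(\sqrt{\log M})$, which is negligible next to $\alpha\ip{u_0}{x^\star}=\Omega(\sqrt n/T^2)$. After normalization the margin is $\Omega(T^{-2})$.

\emph{Separators correlate with $u_T$.} Let $y^\circ=\frac1T\sum_{t=1}^Tv_t/\|v_t\|_1$. With high probability each label occurs at least $n^4/2$ times and $\|W^\top y^\circ\|_2\le1/2$. Let $x$ be a unit separator. The last $2n$ rows give $\alpha\ip{u_0}x>\sqrt n\|x\|_\infty\ge1$. Averaging the first $M$ rows with weights $y^\circ$ gives $\ip{W^\top y^\circ+\alpha u_0-2\alpha u_T}x<0$. Together these imply
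\begin{equation}\label{eq:corr}
\ip{u_T}x^2>(4\alpha)^{-2}=2T^3 .
\end{equation}
It remains to show that the normalized output rarely satisfies \eqref{eq:corr}.

\emph{A noisy oracle.} Treat the output as a forward query. We may assume that there are exactly $T$ forward queries $x_1,\dots,x_T$, that they are orthonormal, and that the adjoint queries to $S+W$ are orthonormal. Given $S$ and the past, the compression of $W$ to the unqueried subspaces is standard Gaussian. So the new information in each answer is a known projection of $Sx+\xi$ or of $S^\top y+\xi$, where $\xi$ is a fresh standard Gaussian vector. It suffices to treat an oracle that returns these vectors in full.

Let \emph{stage $j$} be the period after exactly $j$ forward queries. Pad each stage to $q$ adjoint queries of unit norm. Define a \emph{censored} oracle that answers forward queries as above, but answers adjoint queries in stage $j$ using $\sum_{t\le j}v_t\mu_t^\top$ in place of $S$.

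\emph{The censored process.} In stage $j$, add to the history the vectors $u_0,\dots,u_j$ and $v_1,\dots,v_j$, and the numbers $\ip{u_t}{x_s}$ for all $t$ and all $s\le j$. The answers so far depend on $u_{j+1},\dots,u_T$ only through these numbers. By induction, given the history and all labels, the components of $u_{j+1},\dots,u_T$ orthogonal to $x_1,\dots,x_j$ are independent standard Gaussians.

In particular, $\sum_{s\le T}\ip{u_T}{x_s}^2$ has mean $T$, so \eqref{eq:corr} has probability at most $1/(2T^2)$ in the censored process. Also, for $t>j$, the vector $b=(\ip{\mu_t}{x_s})_{s\le j}$ has law $N(0,2\theta^2I_j)$. It is independent of the labels and of the noise in the forward answers.

Fix a stage $j$ and a label $t>j$. The likelihood of the history factors over rows, so the labels are independent given the history. Let $\pi_i$ be the conditional probability that row $i$ has label $t$, and let $o_i\in\R^j$ list that row's forward answers. Comparing label $t$ with label $0$, whose prior probability is at least $1/2$, gives
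\[
\pi_i\le2\pi\exp\big(\ip b{o_i}-\|b\|_2^2/2\big).
\]
If row $i$ has label $t$, then $o_i$ is $b$ plus standard Gaussian noise. Therefore
\[
\E\pi_i^2=\E\big[\pi_i[v_t]_i\big]\le2\pi^2\,\E e^{\|b\|_2^2}=2\pi^2(1-4\theta^2)^{-j/2}\le4\pi^2 .
\]
Let $Z=\sum_i\pi_i^2$, so that $\E Z\le4M^{-1/2}$. Every adjoint query $y$ in stage $j$ satisfies
\[
\E\ip y{v_t}^2\le\E\Big[\sum_iy_i^2\pi_i+\Big(\sum_iy_i\pi_i\Big)^2\Big]\le\E[\sqrt Z+Z]\le6M^{-1/4}.
\]

\emph{Removing the censorship.} Couple the two oracles with the same vectors $u_t$ and the same labels. Two Gaussians with identity covariance can be coupled to differ with probability at most the distance between their means. So the two runs ever differ with probability at most
\[
\sum_j\ \sum_{y\text{ in stage }j}\ \sum_{t>j}\E\big[|\ip y{v_t}|\,\|\mu_t\|_2\big]=O\big(qT^2\sqrt n\,M^{-1/8}\big)=O(n^{-1}),
\]
where the expectation is in the censored process and we used Cauchy--Schwarz. Thus \eqref{eq:corr} fails with high probability in the true process as well.
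\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:11} and~\ref{thm:21}]
It suffices to match the largest term of each rate. For $\ell_2$-$\ell_1$ games, Proposition~\ref{prop:mixed} and Lemma~\ref{lem:reduce} give the larger of the two mixed terms, and Proposition~\ref{prop:floor} gives $1/p^2$. For $\ell_1$-$\ell_1$ games, Lemma~\ref{lem:reduce} gives $1/p^2$, and gives $1/(q\sqrt p)$ when $q\le p$. Passing to $-A^\top$ exchanges $p$ and $q$ and gives the remaining cases.
\end{proof}

\subsection{Deterministic algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $T=\min\{p,q\}+2$, and append the output to the queries as a forward query. Split the sequence into rounds, each a run of forward queries followed by a run of adjoint queries. There are at most $\min\{p+1,q\}$ adjoint runs. So the output occurs by round $T$, and round $T$ contains no adjoint query.

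Let $n=2(p+T)$, and divide $m=(T-1)(q+1)$ rows into $T-1$ blocks of size $q+1$. We construct
\[
B=\sum_{t=1}^T(v_t-v_{t-1})u_t^\top,\qquad v_0=\frac{\mathbf 1}{T-1},\qquad v_T=0 .
\]
The $\ell_2$-$\ell_1$ game is $B/(3\sqrt n)$, and the $\ell_1$-$\ell_1$ game is $[B,-B]/3$. In the latter we identify $(x^+,x^-)$ with $x^+-x^-$.

After the forward queries of round $t$, choose $u_t$ to be a vertex of the section of $[-1,1]^n$ orthogonal to all forward queries so far and to $u_1,\dots,u_{t-1}$. There are at most $n/2$ linear constraints, so $\|u_t\|_2^2\ge n/2$. After the adjoint queries of round $t<T$, choose $v_t$ supported on block $t$ and orthogonal to all adjoint queries so far. Scale it so that $\|v_t\|_\infty=[v_t]_{i_t}=1$ for some $i_t$. By these orthogonality relations, every query can be answered consistently with $B$ from the vectors already chosen.

A row $i$ in block $t$ equals $[v_t]_i(u_t-u_{t+1})-u_1/(T-1)$. Its entries are at most $3$ in absolute value, so both games are valid. The vector $x^\star=\sum_tu_t/\|u_t\|_2^2$ satisfies $Bx^\star=-v_0$ and $\|x^\star\|_1\le\sqrt n\|x^\star\|_2\le\sqrt{2T}$. Both games therefore have value less than $-T^{-3/2}/5$.

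On the other hand, the average of the rows $i_1,\dots,i_{T-1}$ is $-u_T/(T-1)$, which is orthogonal to the output $x$. So $\max_i[Bx]_i\ge0$, and the gap exceeds $T^{-3/2}/5$.
\end{proof}

\end{document}
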